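# Estimating the optimal average cost of scrambling Markov systems: a logarithmic saving and its exponential price

Claude

*Autonomous unpublished manuscript*

We study Markov systems with $N$ states, a fixed number of actions, known costs in $[0,1]$, and an *unknown* transition law with scrambling coefficient at least $\rho$. For small fixed $\rho$ and $\varepsilon$ and large $N$, the worst-case number of steps of one controlled trajectory needed to estimate the optimal average cost within $\varepsilon$ is $\varepsilon^{-\Theta(1/\rho)}N/\log N$. Finding a nearly optimal policy takes at least order $N$ steps. Our lower bound holds for all adaptive policies. It also shows that the saving over $N$ is at most a power of $\log\log N$ once $\rho^{-1}\log(1/\varepsilon)\ge 80\log\log N$.

**Key Words.** Average-cost Markov decision processes with unknown parameters, Scrambling condition, Estimation of the optimal cost, Lower bounds, Moment matching.

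## 1. Introduction

Acosta-Abreu and Hernández-Lerma [1] pose two problems for a scrambling Markov decision process with an unknown parameter: (A) to find an optimal adaptive policy, and (B) to determine the optimal average cost. They solve both by inserting consistent parameter estimates into value iteration, so that (B) comes as a corollary of (A).

We ask in this paper how much faster (B) can be solved by any method at all, when the whole transition law is unknown. For systems with a single decision stage, results of Valiant and Valiant [15] and of Jiao, Han and Weissman [7] show that a logarithmic factor in the number of states can be saved. We show that this saving exists for all finite scrambling systems, but that its price is necessarily exponential in the effective horizon.

**The decision model.** The state space $S$ has $N\ge2$ elements. The action set $A$ has $m\ge2$ elements, all admissible in every state. The cost function $c:S\times A\to[0,1]$ is known. The parameter $\theta$ is the transition law $p(y|x,a)$ itself, and the parameter set $T$ consists of all laws that satisfy the scrambling condition of [1]:

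ASSUMPTION 1.1. For all states $x\ne x'$ and all actions $a,a'$,
$$\sum_{y\in S}\min[p(y|x,a),\,p(y|x',a')]\ge\rho .$$

A policy $D$ chooses the action $A_n$, possibly at random, from the history $I_n=(X_0,A_0,\dots,X_n)$. Under Assumption 1.1 the optimal average cost $k(\theta)$ does not depend on the initial state and is attained by a stationary policy [1, Lemma 2.4].

DEFINITION 1.2. The *estimation time* $n^*=n^*(N,\rho,\varepsilon)$ is the least $n$ such that, for every cost function, there are a policy $D$ and an estimator $\hat k(I_n)$ with
$$P_x^{D,\theta}\big(|\hat k-k(\theta)|\le\varepsilon\big)\ge 2/3\qquad\text{for all }x\in S,\ \theta\in T .$$

Throughout, logarithms are natural unless marked otherwise, and
$$0<\rho\le\tfrac12,\qquad 0<\varepsilon\le\tfrac1{400},\qquad H:=\rho^{-1}\log(1/\varepsilon).$$
The letter $C$ denotes positive constants that depend only on $m$, and $c_0$ denotes positive absolute constants.

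**Statement of the problem.** We wish to determine $n^*$. Theorems 3.2 and 4.4 show that, for $H\ge320$ and $N$ larger than an absolute constant,
$$\frac{c_0\,e^{h}}{\rho\,h^{6}}\,\frac{N}{\log N}\ \le\ n^*\ \le\ e^{CH}\frac{N}{\log N},\qquad h:=\min\Big\{\frac H{80},\ \log\log N\Big\}. \tag{1}$$
Corollary 4.5 draws the consequences, and section 5 compares them with earlier work. Section 2 collects the tools.

## 2. Preliminaries

As in [1], let $v_{-1}=0$ and
$$v_t(x)=\min_a\Big\{c(x,a)+\sum_y p(y|x,a)\,v_{t-1}(y)\Big\},\qquad t\ge0 .$$
The following standard fact underlies the solution of (B) in [1].

LEMMA 2.1. *For all $x$ and $t\ge0$, $\ |v_t(x)-v_{t-1}(x)-k(\theta)|\le(1-\rho)^t$.*

Proof. Put $d_t=v_t-v_{t-1}$. For $x\ne x'$ and suitable actions $a,a'$,
$$d_{t+1}(x)-d_{t+1}(x')\le\sum_y[p(y|x,a)-p(y|x',a')]\,d_t(y)\le(1-\rho)(\max d_t-\min d_t).$$
Also $0\le d_0\le1$, and $\min d_t\le k(\theta)\le\max d_t$ [12, section 8.5]. ∎

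The next lemma gives two kinds of random table that cannot be told apart from a few entries. It adapts Špalek's dual polynomial for the OR function [13].

LEMMA 2.2. *Let $q\ge2$ be an integer and $d=8q^3$. There are probability laws $\nu_0,\nu_1$ on $\mathbb Z_q^d$ such that:*

(a) *any set of fewer than $q$ coordinates has the same joint law under $\nu_0$ and $\nu_1$;*

(b) *each coordinate is uniform on $\mathbb Z_q$;*

(c) *the probability that some coordinate is zero equals $1$ under $\nu_1$, and equals a number $\delta\le2/q$ under $\nu_0$.*

Proof. Take the $q+1$ nodes $0$, $1$ and $8qi^2$, $1\le i<q$. For a node $t$ put $\omega_t=\prod_{t'\ne t}(t-t')^{-1}$. These are the coefficients of a divided difference, so $\sum_t\omega_tf(t)=0$ for every polynomial $f$ of degree less than $q$.

Normalize $|\omega|$ to a probability law $\mu_0$ on the nodes where $\omega_t$ has the sign of $\omega_0$, and to a law $\mu_1$ on the other nodes. The two laws have equal moments of every order less than $q$, and $\mu_1(0)=0$. For $t=8qi^2$,
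$$\Big|\frac{\omega_t}{\omega_0}\Big|=\frac1{t-1}\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac1{t-1}\cdot\frac{2\,(q-1)!^2}{(q-1-i)!\,(q-1+i)!}\le\frac2{7qi^2}.$$
Hence $\mu_0(0)\ge1-1/q$, and the common mean is at most $d/q$.

To obtain $\nu_g$, draw $t$ from $\mu_g$ and choose a uniformly random set of $t$ coordinates. With a probability not depending on $g$, replace this set by the set of all coordinates. Choose that probability so that each coordinate belongs to the final set with probability exactly $1/q$; it is then at most $1/q$. Put zeros on the final set, and independent uniform nonzero values elsewhere.

Properties (b) and (c) are immediate. Property (a) holds because the probability that a random $t$-set meets $j$ given coordinates in a given pattern is a polynomial in $t$ of degree at most $j$. ∎

The next lemma gives a random weight whose parity is biased, although a Poisson count of moderate size does not reveal the bias. This is the kind of moment matching used in [15, 18].

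LEMMA 2.3. *Let $K\ge2$ be an integer and $\lambda=1/(400K)$. There is a random variable $\ell\in\{1,\dots,K\}$ with the following properties, where $R$ is Poisson with mean $\lambda\ell^2$ given $\ell$:*

(a) $P(\ell\text{ odd}\mid R=j)=1/2$ *for* $3\le j\le K+1$;

(b) $\alpha:=E[\ell^2;\ \ell\text{ odd}]/E\ell^2\ge3/4$, *and* $E\ell^4\le K$;

(c) $E[Re^{2R}]\le13\lambda$.

Proof. Let $\gamma_l$ be proportional to $\binom{2K}{K+l}e^{\lambda l^2}$, with $\gamma_1=1$. Let $P(\ell=l)$ be proportional to $\gamma_ll^{-4}$, so that $P(\ell=l)\le\gamma_ll^{-4}$.

Given $R=j$, the law of $\ell$ is proportional to $\binom{2K}{K+l}l^{2j-4}$. For $3\le j\le K+1$, the polynomial $l^{2j-4}$ is even, vanishes at $0$, and has degree less than $2K$. Its $2K$-th finite difference is zero, which gives (a).

Next,
$$\frac{\gamma_l}{\gamma_{l-1}}=\Big(1-\frac{2l-1}{K+l}\Big)e^{\lambda(2l-1)}\le e^{-7\lambda(2l-1)} .$$
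Thus $\gamma_l$ decreases and $\gamma_l\le e^{-7\lambda(l^2-1)}$. In particular $\sum\gamma_{2l}(2l)^{-2}\le\frac14\sum\gamma_ll^{-2}$ and $\sum\gamma_l\le K$, which gives (b). Finally,
$$E[Re^{2R}]=e^2\lambda\,E\big[\ell^2e^{(e^2-1)\lambda\ell^2}\big]\le e^{2+7\lambda}\lambda\sum_l l^{-2}\le13\lambda .\qquad∎$$

For the upper bound we need a binomial version of the Chebyshev weights of Wu and Yang [18].

LEMMA 2.4. *Let $s\ge0$ and $n>4s$ be integers, and let $0<\eta<1$. There is a function $w$ with $w(0)=0$, $w(j)=1$ for $j>s$, and $|w|\le5^s$, such that $\psi(u):=Ew(\mathrm{Bin}(n,u))$ satisfies*
$$0\le\psi(u)\le1+\eta\ \text{ for all }u\in[0,1],\qquad|\psi(u)-1|\le\eta\ \text{ if }\ nu\ge\tau:=\frac2{\eta(s+1)} .$$

Proof. For $s=0$ we have $1-\psi(u)=(1-u)^n\le e^{-nu}$, and the claim follows. For $s\ge1$, let $T_s$ be the Chebyshev polynomial and put
$$f(z)=\frac{T_s(1+(\tau-z)/s)}{T_s(1+\tau/s)}=\sum_{j=0}^sf_jz^j,\qquad w(j)=1-f_jn^j\Big/\binom nj\quad(j\le s).$$
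Write $f(z)=\prod_i(1-z/z_i)$. The roots $z_i$ are positive and increase with $\tau$, so
$$\sum_j|f_j|s^j=\prod_i(1+s/z_i)\le T_s(2)\le4^s .$$
Since $\binom nj\ge(n/j)^j$, this gives $|w|\le1+4^s\le5^s$.

We have $\psi(1)=1$. For $u<1$ we have $1-\psi(u)=(1-u)^nf(z)$, where $z=nu/(1-u)\ge nu$. If $z\le\tau$, then $0\le f(z)\le1$. If $z\ge\tau$, the numerator of $f(z)$ is at most $\max\{1,(2z/s)^s\}$ in absolute value, and
$$(1-u)^n(2z/s)^s\le(2nu/s)^se^{-3nu/4}\le\big(8/(3e)\big)^s\le1 .$$
The denominator is at least $1+s\tau\ge1/\eta$. ∎

## 3. The masked model

In this section $H\ge320$, $h$ is as in (1), and $N$ is large enough that $4\le h\le\log\log N$. Let $q$ be the power of two with $4h\le q<8h$, and put
$$d=8q^3,\quad r=1+\Big\lceil\frac h{\log(q-2)}\Big\rceil,\quad K=\lceil he^{-h}\log N\rceil,\quad M=\Big\lfloor\frac N{rqd}\Big\rfloor,\quad\Delta=1+r\log_2d .$$
Using $q\ge16$, $\log_2d\le6\log(q-2)$ and $\log(8h)\le h$, we obtain
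$$2\le r\le h\le K\le2he^{-h}\log N,\qquad(q-2)^{r-1}K\ge\log N,\qquad\Delta\le20h,\qquad rqd\le2^{15}h^5. \tag{2}$$
Let $\nu_0,\nu_1,\delta$ and $\lambda,\ell,\alpha$ be given by Lemmas 2.2 and 2.3.

The model has $r$ levels of tables, and each entry of a table is seen only through a random mask belonging to the level below. To recognize the kind of one table, an observer must remove about $q$ masks. Each of these requires about $q$ masks further down, and so on. The levels all have the same size, so the difficulty multiplies from level to level while the number of states only adds.

DEFINITION 3.1. For $\beta\in\{0,1\}$, the *masked model* is the following random decision model.

*States.* There are an initial state $o$, terminal states $z_u$ for $u\in\mathbb Z_q$, and levels $1,\dots,r$ of $M$ *cells* each. A cell $i$ consists of $q$ complete binary trees $(i,s)$, $s\in\mathbb Z_q$. Each tree has $d-1$ states and $d$ exits. This uses at most $N$ states; any others lead to $o$ and are never entered. The cost is $0$ at $z_0$ and $1$ elsewhere.

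*Hidden variables.* These are drawn once, independently for different cells.

- Each cell $i$ has a uniform *mask* $\sigma_i\in\mathbb Z_q$.
- On levels $j\ge2$, set $\ell_i=1$. Set $g_{i,s}=1$ if $s=\sigma_i$, and $g_{i,s}=0$ otherwise.
- On level $1$, let $\ell_i$ be a copy of $\ell$ independent of $\sigma_i$. Set $g_{i,\sigma_i}=1$ if $\ell_i$ is odd, and $g_{i,\sigma_i}=0$ otherwise. The other $g_{i,s}$ are independent fair bits.
- Given these variables, the trees $(i,s)$ receive independent *tables* $b_{i,s}\in\mathbb Z_q^d$ with laws $\nu_{g_{i,s}}$.

*Transitions.* To *send $u\in\mathbb Z_q$ to level $j\ge1$* means to draw afresh a cell $i$ of that level, with probability proportional to $\ell_i^2$, and to move to the root of $(i,u+\sigma_i)$. To send $u$ to level $0$ means to move to $z_u$.

At every step the system is reset to $o$ with probability $\rho$. Otherwise it moves as follows.

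- From $o$, it sends $\beta$ to level $r$.
- In a tree, the first action goes left and every other action goes right. Taking exit $a$ of a tree $(i,s)$ on level $j$ sends $b_{i,s}(a)$ to level $j-1$.
- In a terminal state, it stays.

Every realization satisfies $p(o|x,a)\ge\rho$. This is the stronger Assumption 2.2′ of [1], and it implies Assumption 1.1.

THEOREM 3.2. *There are absolute constants $c_0,N_0>0$ such that, if $H\ge320$ and $N\ge N_0$, then*
$$n^*\ge\frac{c_0\,e^h}{\rho\,h^6}\,\frac N{\log N},\qquad h=\min\{H/80,\ \log\log N\}.$$
*The bound remains true if $T$ is restricted to laws with $p(o|x,a)\ge\rho$ for a known state $o$.*

Proof. Fix a policy, the initial state $o$, and an integer $n\le\lambda M/(100\rho)$. By (2), it suffices to show that no estimator based on $I_n$ meets Definition 1.2. Below, $o(1)$ refers to $N\to\infty$ and is uniform in $\rho$ and $\varepsilon$. By (2), $\lambda M\to\infty$ and $rq\sqrt{K/M}\to0$.

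*Step 1. The optimal cost determines $\beta$.* Let $U_j(u)$ be the largest probability of reaching $z_0$, in the absence of resets, after $u$ is sent to level $j$. Thus $U_0(u)=1_{\{u=0\}}$, and $U_j(u)$ is the weighted average over the cells $i$ of level $j$ of
$$\max_aU_{j-1}\big(b_{i,u+\sigma_i}(a)\big).$$
The system is in a terminal state exactly when its last $\Delta$ transitions contain no reset. Therefore
$$k(\theta)=1-(1-\rho)^\Delta U_r(\beta). \tag{3}$$

Let $\Phi_j(u)$ be the weighted fraction of cells $i$ of level $j$ whose table $b_{i,u+\sigma_i}$ contains a zero. Define, for $u\ne0$,
$$\varphi_1(0)=\delta+(1-\delta)\alpha,\qquad\varphi_1(u)=\delta+\tfrac12(1-\delta),\qquad\varphi_j(0)=1,\quad\varphi_j(u)=\delta\quad(j\ge2).$$
For every $j$ and $u$, the difference $\Phi_j(u)-\varphi_j(u)$ is a sum of $M$ independent centered variables, each of variance at most $K$, divided by $\sum_i\ell_i^2\ge M$. Hence $E|\Phi_j(u)-\varphi_j(u)|\le\sqrt{K/M}$.

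Put $\bar U_0=U_0$ and
$$\bar U_j(u)=\varphi_j(u)\,\bar U_{j-1}(0)+(1-\varphi_j(u))\,\bar U_{j-1}(1).$$
Each $\bar U_j$ is constant on $u\ne0$ and larger at $0$. Since $r\delta\le1/2$,
$$\bar U_r(0)-\bar U_r(1)=(\alpha-\tfrac12)(1-\delta)^r\ge\tfrac18 .$$
In the maximum norm, $\|U_j-\bar U_j\|\le\|U_{j-1}-\bar U_{j-1}\|+\|\Phi_j-\varphi_j\|$. So $E\|U_r-\bar U_r\|\le rq\sqrt{K/M}$, and $\|U_r-\bar U_r\|\le1/100$ with probability $1-o(1)$.

Moreover $(1-\rho)^\Delta\ge e^{-40\rho h}\ge\sqrt\varepsilon\ge20\varepsilon$. By (3), there are two nonrandom intervals, one for each $\beta$, at distance at least $20\varepsilon(\frac18-\frac1{50})>2\varepsilon$, such that $k(\theta)$ lies in the interval belonging to $\beta$ with probability $1-o(1)$.

*Step 2. The visited cells form a forest with small components.* An *episode* begins at each visit to $o$. The reset times, and the cell that an episode meets on each level, do not depend on the actions. We therefore draw them in advance. Write $i(e,j)$ for the cell of episode $e$ on level $j$, whether or not the episode gets that far.

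Given the hidden variables, draw also an independent Poisson variable $n'$ with mean $\lambda\sum\ell_i^2$, the sum being over level $1$. Let $\mathcal G$ be generated by $n'$, the cells $i(e,j)$ for $e\le n'$, the reset times, and the randomization of the policy. The law of these data does not depend on $\beta$.

For a cell $i$ of level $1$, let $R_i$ count the episodes $e\le n'$ with $i(e,1)=i$. The pairs $(\ell_i,R_i)$ are independent copies of $(\ell,R)$. The likelihood of the data in $\mathcal G$ is proportional to $\prod_ie^{-\lambda\ell_i^2}\ell_i^{2R_i}$. Hence, given $\mathcal G$, the hidden variables of different cells remain independent. The only change is that on level $1$ each $\ell_i$ has its conditional law given $R_i$.

Let $\Gamma$ be the multigraph on the cells with one edge $\{i(e,j),i(e,j-1)\}$ for each $e\le n'$ and $2\le j\le r$. Let $\Omega\in\mathcal G$ be the event that

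1. $\Gamma$ is a forest, in particular without parallel edges;
2. in every component of $\Gamma$, the sum of the $R_i$ is less than $\log N$;
3. at most $n'$ episodes begin before time $n$.

We claim that $P(\Omega)\ge7/8$ for large $N$. By Lemma 2.3(c) and $r\le K$,
$$\vartheta:=rE[Re^{2R}]\le1/25 .$$
View each cell $i$ of level $1$ as the centre of a tree with $R_i$ disjoint legs, one for each of its episodes. The graph $\Gamma$ arises by gluing these trees at the coincidences $i(e,j)=i(e',j)$, $j\ge2$. The cells $i(e,j)$ with $j\ge2$ are independent and uniform on their levels.

If $\Gamma$ has a cycle, then for some $a\ge1$ there are $a$ distinct centres whose trees are joined cyclically by $a$ coincidences involving $2a$ distinct pairs $(e,j)$. We choose the centres, two episodes at each centre, and a level for each coincidence. The expected number of such configurations is at most
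$$M^a(ER^2)^a\,r^aM^{-a}\le\vartheta^a .$$
So condition 1 fails with probability at most $1/24$.

If condition 2 fails, there are $a\ge1$ centres, with all $R_i\ge1$ and with total $\Sigma=\sum R_i\ge\log N$, that are joined by a spanning tree of coincidences. Given the $R_i$, a specified spanning tree is present with probability at most the product of $rR_iR_{i'}/M$ over its edges $\{i,i'\}$. By the weighted Cayley formula, the sum over all spanning trees is $(r/M)^{a-1}\Sigma^{a-2}\prod R_i$.

Now use $\Sigma^{a-2}\le a!\,e^\Sigma$ and $1\le e^\Sigma/N$. Condition 2 fails with probability at most
$$\sum_{a\ge1}\binom Ma\Big(\frac rM\Big)^{a-1}\frac{a!}N\big(E[Re^{2R}]\big)^a\le\sum_{a\ge1}\vartheta^a\le\frac1{24}.$$

Finally, $n'\ge\lambda M/2$ with probability $1-o(1)$, while the expected number of episodes is at most $1+n\rho$. By Markov's inequality, condition 3 fails with probability at most $1/50+o(1)$. This proves the claim.

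*Step 3. On $\Omega$, the conditional law of $I_n$ given $\mathcal G$ does not depend on $\beta$.* Fix data in $\Omega$, and a history consistent with these data, with the policy, and with the known moves of the model. By induction on time, this history occurs if and only if the hidden variables satisfy one equation in $\mathbb Z_q$ for each sending move in it. The equations have the forms
$$\beta+\sigma_{i'}=s',\qquad b_{i,s}(a)+\sigma_{i'}=s',\qquad b_{i,s}(a)=s', \tag{4}$$
for moves from $o$, between levels, and to a terminal state, respectively. All indices and right-hand sides are fixed by the history. We say that such an equation *leaves* $i$ and *enters* $i'$.

Let $\zeta$ be a primitive $q$-th root of unity. Expand the indicator of each equation by
$$1_{\{u=0\}}=q^{-1}\sum_{\xi\in\mathbb Z_q}\zeta^{\xi u}.$$
The conditional probability of the history becomes a sum over assignments of a multiplier $\xi$ to each equation. For one assignment, let $\kappa_i\in\mathbb Z_q$ be the sum of the multipliers entering $i$, and let $\deg i$ be the number of nonzero multipliers leaving $i$. Call $i$ *charged* if $\kappa_i\ne0$.

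By conditional independence, the term of this assignment is a number not depending on $\beta$, times
$$\zeta^{\,\beta\sum_{i\text{ on level }r}\kappa_i}\ \prod_iE\Big[\zeta^{\,\kappa_i\sigma_i+\sum_{\text{leaving }i}\xi\,b_{i,s}(a)}\ \Big|\ \mathcal G\Big]. \tag{5}$$
By Lemma 2.2(a), any fewer than $q$ table entries of a cell are jointly independent of its mask. Thus the factor of $i$ in (5) vanishes in each of the following cases.

(i) $\deg i=1$, because a single entry is uniform.

(ii) $i$ is charged and $\deg i<q$, because the mask is uniform.

(iii) $i$ is charged, lies on level $1$, and $R_i\le K+1$. If $R_i\le2$, this follows from (ii), since $\deg i\le R_i$. Otherwise Lemma 2.3(a) makes $g_{i,\sigma_i}$ a fair bit. Then $(g_{i,s})_s$ is uniform on $\{0,1\}^q$ for every value of $\sigma_i$, so all the tables of the cell are jointly independent of its mask.

Suppose that (5) is nonzero and depends on $\beta$. Then some cell of level $r$ is charged. Work in its component of $\Gamma$, and let $a_j$ be the number of charged cells of level $j$ in that component.

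For $j\ge2$, the equations with nonzero multiplier between levels $j$ and $j-1$ form a subforest of $\Gamma$. By (i), all its leaves lie on level $j-1$. Each leaf has exactly one nonzero entering multiplier, so it is charged. A forest has at least $\sum_v(\text{degree of }v-2)^+$ leaves. By (ii), therefore,
$$a_{j-1}\ge(q-2)\,a_j .$$
It follows that $a_1\ge(q-2)^{r-1}$. By (iii) and (2), the sum of the $R_i$ in this component exceeds $(q-2)^{r-1}K\ge\log N$, contrary to condition 2. Hence no term depends on $\beta$.

*Step 4. Conclusion.* By Steps 2 and 3, the two laws of $I_n$, averaged over the hidden variables, are at total variation distance at most $1/8$. By Step 1, an estimator meeting Definition 1.2 would identify $\beta$ with probability at least $2/3-o(1)$ under each law. That requires a distance of at least $1/3-o(1)$, which is a contradiction for large $N$. ∎

## 4. The weighted value-iteration estimator

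We now show that the form of the lower bound is correct. We first approximate $k(\theta)$ by an experiment that would require sampling from states of our choice. We then imitate that experiment with signed weights computed from one trajectory.

A *probe* is a finite rooted tree with an action on each edge, together with a real function $G$ of the states placed on its vertices. The function may depend on $c$, but not on $\theta$. To run the probe from $x$, place $x$ at the root and draw the state of each child from $p(\cdot|x',a)$, where $x'$ is the state of its parent and $a$ is the action on the edge. Write $E_x$ for the resulting expectation.

The following lemma is an instance of nested multilevel Monte Carlo; cf. [2, 5, 14].

LEMMA 4.1. *Let $t=\lceil\rho^{-1}\log(4/\varepsilon)\rceil$ and $B=t+1$. There is a probe of depth at most $t$, with $Q\le e^{CH}$ edges and $|G|\le B$, such that $|E_xG-k(\theta)|\le\varepsilon/2$ for all $x\in S$ and $\theta\in T$.*

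Proof. Put $C_0=217m8^m$. For $0\le j\le t$ and $l\ge0$ we construct a probe $G_{j,l}$ of depth at most $j$, with at most $C_0^j8^l$ vertices and values in $[0,B]$, such that
$$E_x\big(G_{j,l}-v_j(x)\big)^2\le B^24^{-l}.$$
For $j=0$ the root alone suffices, since $v_0$ is known.

For $j\ge1$, put $J=l+m$. For each action $a$ and each $0\le i\le J$, attach $27\cdot6^{J-i}$ children to the root by edges labelled $a$. At each child attach copies of $G_{j-1,i}$ and $G_{j-1,i-1}$, where $G_{j-1,-1}=0$, and take the difference of their outputs. Average these differences for each $i$, and sum over $i$.

By telescoping, the mean of the result is within $B2^{-J}$ of $\sum_yp(y|x,a)v_{j-1}(y)$. Its variance is at most
$$\sum_{i=0}^J\frac{9B^24^{-i}}{27\cdot6^{J-i}}\le B^24^{-J}.$$
Add $c(x,a)$, minimize over $a$, and truncate to $[0,B]$. The mean square error is at most $2mB^24^{-J}\le B^24^{-l}$. The number of vertices is at most $1+216m8^JC_0^{j-1}\le C_0^j8^l$.

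Finally, take the least $l$ with $B2^{-l}\le\varepsilon/8$, and let $G=G_{t,l}-G_{t-1,l}$, the two probes sharing their root. Lemma 2.1 and $t\le2H$ complete the proof. ∎

Fix this probe, and put
$$\eta=\frac\varepsilon{72QBm^t},\qquad s=\Big\lfloor\frac{\log N}{7(Q+2)}\Big\rfloor,\qquad W=5^s .$$
With $\tau$ as in Lemma 2.4, we have
$$1/\eta\le e^{CH},\qquad(1+\eta)^Q\le3,\qquad W^{Q+2}\le N^{1/4},\qquad\tau\le e^{CH}/\log N. \tag{6}$$

Our policy chooses actions independently and uniformly. Its transition matrix $P$ is an average of scrambling matrices. So it has a stationary law $\pi$, and each $P^j(x,\cdot)$ is within $(1-\rho)^j$ of $\pi$ in total variation.

A *window* is a stretch of $L$ transitions under this policy, started from $\pi$. A *batch* consists of $n$ independent windows. We take
$$L=\lceil C_2\rho^{-1}(H+\log N)\rceil,\qquad n=\Big\lceil e^{C_1H}\Big(L\sqrt N+\frac N{L\log N}\Big)\Big\rceil, \tag{7}$$
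where first $C_1$ and then $C_2$ are chosen large, depending only on $m$.

Given a batch, let $R(x,a)$ be the number of its windows in which action $a$ is taken in state $x$. In each such window, record the state that follows the first such occurrence. Let $\hat p(\cdot|x,a)$ be the empirical law of the recorded states multiplied by $w(R(x,a))$, with $w$ from Lemma 2.4. It is zero when $R(x,a)=0$. Each row of $\hat p$ has $\ell^1$ norm at most $W$.

LEMMA 4.2. (a) *We have $E\hat p(y|x,a)=\psi_{x,a}\,p(y|x,a)$, where $0\le\psi_{x,a}\le1+\eta$ and $\sum_x\pi(x)|\psi_{x,a}-1|\le2\eta$ for each $a$.*

(b) *For each $a$ and each function $\chi$ with $|\chi|\le1$, the variable $\Psi=\sum_{x,y}\pi(x)\hat p(y|x,a)\chi(x,y)$ has variance at most $8mLW^4/n$.*

Proof. Fix $a$, and let $u_x$ be the probability that a window contains $(x,a)$. Then $R(x,a)$ has law $\mathrm{Bin}(n,u_x)$. By the strong Markov property, given which windows contain $(x,a)$, each recorded state has law $p(\cdot|x,a)$. Hence the formula in (a) holds with $\psi_{x,a}=\psi(u_x)$.

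The expected number of occurrences of $(x,a)$ in a window is $\mu=L\pi(x)/m$. Given that there is one, it is at most $1+\mu+\sum_{j\ge0}(1-\rho)^j\le\mu+2/\rho$. Therefore
$$u_x\ge\frac{\mu}{\mu+2/\rho}\ge\min\Big\{\frac12,\ \frac{\rho L\pi(x)}{4m}\Big\}.$$
By (6) and (7), $nu_x\ge\tau$ whenever $\pi(x)\ge\eta/N$. The remaining states have total mass at most $\eta$. Lemma 2.4 now gives (a).

For (b), let $\Psi'$ be computed without the first window, using the same $w$. The Efron–Stein inequality [3, Theorem 3.1] gives $\operatorname{Var}\Psi\le nE(\Psi-\Psi')^2$.

The first window affects at most $L$ rows. Suppose that it contains $(x,a)$ and that $R'$ other windows do. The row then changes in $\ell^1$ norm by at most $2W$ if $R'\le s$, and by at most $2/(R'+1)$ otherwise. Since $s+1\le W$, the change is at most $2W^2/(R'+1)$ in both cases.

The variable $R'$ has law $\mathrm{Bin}(n-1,u_x)$ and is independent of the first window, so $E(R'+1)^{-2}\le2/(nu_x)^2$. By the Cauchy–Schwarz inequality and $u_x\ge\pi(x)/m$,
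$$\operatorname{Var}\Psi\le nL\sum_{x:\,\pi(x)>0}u_x\,\pi(x)^2\,\frac{8W^4}{(nu_x)^2}\le\frac{8mLW^4}n .\qquad∎$$

DEFINITION 4.3. Take $Q+1$ independent batches. Let $\hat\pi$ be the empirical law of the initial states in the first. Assign one of the others to each edge $e$ of the probe, and let $\hat p_e$ be its kernel. If $e$ has parent $e^-$, child $e^+$ and action $a_e$, the *weighted value-iteration estimator* is
$$\hat k=\sum_{\mathbf x}G(\mathbf x)\,\hat\pi(x_{\rm root})\prod_e\hat p_e(x_{e^+}|x_{e^-},a_e). \tag{8}$$
The sum is over all placements $\mathbf x$ of states on the vertices.

THEOREM 4.4. *For all $N\ge2$, $\ n^*\le e^{CH}N/\log N$.*

Proof. Order the edges so that each follows its ancestors. Consider a sum of the form (8) with root law $\pi$, and fix an edge $e$. Suppose that the kernels before $e$ lie entrywise between $0$ and $(1+\eta)p$, and that those after $e$ have row norms at most $W'\ge1$. As a function of the kernel $p'$ on $e$, the sum equals
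$$\sum_{x,y}\pi(x)\,p'(y|x,a_e)\,\chi(x,y),\qquad\text{with }|\chi|\le3Bm^t(W')^Q. \tag{9}$$
To see this, sum out the vertices off the path from the root to $e^+$, starting at the leaves. Along the path to $e^-$, use $p(y|x,a)\le mP(x,y)$ and $\pi P=\pi$.

By independence, $E\hat k$ is (8) with $\pi$ and $E\hat p$ in place of $\hat\pi$ and the $\hat p_e$. Replace $E\hat p$ by $p$, one edge at a time in the chosen order. By (9) with $W'=1+\eta$ and Lemma 4.2(a),
$$\Big|E\hat k-\sum_x\pi(x)E_xG\Big|\le18QBm^t\eta=\varepsilon/4 .$$
Thus $|E\hat k-k(\theta)|\le3\varepsilon/4$.

To bound $\hat k-E\hat k$, first replace $\hat\pi$ by $\pi$ in (8). The change has $L^2$ norm at most $BW^Q/\sqrt n$. Then replace each $\hat p_e$ by its mean, in order. At each replacement, (9) holds with $W'=W$, and $\chi$ is independent of $\hat p_e$. Lemma 4.2(b), (6) and (7) give
$$\sqrt{\operatorname{Var}\hat k}\le3(Q+1)Bm^tW^{Q+2}\sqrt{8mL/n}\le\varepsilon/16$$
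for large $C_1$. By Chebyshev's inequality, $|\hat k-k(\theta)|\le\varepsilon$ with probability at least $15/16$.

It remains to obtain the windows from one trajectory. Precede each window by $L$ unused steps. For any initial state, the joint law of the resulting stretches is within $(Q+1)n(1-\rho)^L$ of the law of independent windows, in total variation. This is at most $1/10$ for large $C_2$, so the probability of success exceeds $2/3$. The number of steps is
$$2L(Q+1)n\le e^{CH}\big(L^2\sqrt N+N/\log N\big)\le e^{CH}N/\log N ,$$
after enlarging $C$. ∎

COROLLARY 4.5. (a) *For fixed $\rho$ and $\varepsilon$ with $H\ge320$, and all sufficiently large $N$,*
$$c_0\,\varepsilon^{-1/(160\rho)}\frac N{\log N}\le n^*\le\varepsilon^{-C/\rho}\frac N{\log N}.$$

(b) *Let $N\ge N_0$. If $H\le C^{-1}\log\log N$, then $n^*\le N/\sqrt{\log N}$. If $H\ge80\log\log N$, then*
$$n^*\ge\frac{c_0N}{\rho\,(\log\log N)^6}.$$
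*In particular, $n^*\ge c_0N$ when $1/\rho\ge(\log\log N)^6$.*

(c) *There are no constants $a,b>0$ such that $n^*\le(\rho\varepsilon)^{-a}N/(\log N)^b$ for all $N,\rho,\varepsilon$.*

Proof. For (a), use $h=H/80$ and $e^h/h^6\ge c_0e^{h/2}$ in (1). Part (b) follows from Theorem 4.4, and from Theorem 3.2 with $h=\log\log N$. For (c), take $\varepsilon=1/400$ and $1/\rho=14\log\log N$ in (b), and let $N\to\infty$. ∎

## 5. Related results and conclusions

We first compare problem (B) with problem (A), for which a standard example rules out any saving. Let the system be reset to $o$ with probability $\rho$ at each step, and otherwise move from $o$ to one of $N-3$ states uniformly. In each of these states one action, chosen at random in advance, leads to $z_0$, and the others lead to $z_1$. Costs and terminal states are as in section 3.

The excess average cost of a stationary policy is then $(1-\rho)^2$ times the fraction of these states in which it errs. After $N/2$ steps, about half of them or more are unvisited. Any proposed policy therefore errs in at least a fifth of them with probability tending to one, and loses at least $1/20$. By Theorem 4.4, for fixed $\rho$ and $\varepsilon$ the optimal cost can be known long before any way of nearly attaining it.

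The closest earlier results concern a single decision stage. If the state is redrawn independently after each guess of a binary outcome, the optimal cost is a Bayes error, which amounts to an $L_1$ distance between two distributions. Its estimation takes order $N/\log N$ samples [15], and order $N/(\varepsilon^2\log N)$ for large $N$ when the accuracy is taken into account [7]. Han et al. [6] obtain a logarithmic saving for the entropy rate of an uncontrolled chain. Kong, Brunskill and Valiant [9] show that the optimal value of certain linear contextual bandits can be estimated with fewer samples than a good policy requires. Theorem 4.4 extends the order $N/\log N$ to controlled scrambling systems. Corollary 4.5(c) shows that the one-stage formula has no extension with a coefficient polynomial in $1/\varepsilon$ and $1/\rho$.

When a simulator can be queried at any state and action, the complexity of finding a nearly optimal policy is linear in $N$ up to logarithms; see Wang, Blanchet and Glynn [16] and Zurek and Chen [19]. Those lower bounds do not carry over to problem (B). With a simulator, the optimal value can be estimated at a cost independent of $N$, as in Kearns, Mansour and Ng [8] or Lemma 4.1. The restriction to one trajectory is thus essential in Theorem 3.2.

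Along one trajectory, regret bounds such as that of Wei et al. [17] allow $k(\theta)$ to be read from the running average cost after $N$ times a polynomial in $1/\rho$, $1/\varepsilon$ and $\log N$ steps. The exponential factor in Corollary 4.5(a) is therefore the price of the logarithmic saving only.

The lemmas on polynomials and probes adapt the sources named beside them, and signed weights for unseen symbols also appear in [10]. Multiplying hardness by composing moment-matched laws is familiar from the theory of approximate degree [4]. The masks are related to Paninski's pairing of symbols [11] and to the masking of wire values in garbled circuits. What section 3 adds is a composition whose levels share their states, with a proof that no adaptive controller can exploit the sharing.

To sum up, for small fixed $\rho$ and $\varepsilon$, problem (B) of [1] takes order $N/\log N$ steps. A saving by a power of $\log N$ is available only while the effective horizon is at most of order $\log\log N$. We have not matched the constants in the two exponents of (1). For fixed $\varepsilon$, the value of $1/\rho$ at which $n^*$ ceases to be $o(N)$ is located only between the orders $\log\log N$ and $(\log\log N)^6$.
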